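# A Polylogarithmic Approximation for Age of Job at Every Load, for Service Times with Bounded Mean Residual Life

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the age of job problem of Banerjee and Ulukus. A central server schedules the jobs of $n$ unit-buffer users on task-specific machine networks, under a capacity limit for each network and a global limit. We assume that the service times have mean residual life at most $L$ and means at least $1+L/\kappa$. We give a randomized polynomial-time policy, *multiscale polling* (MSP), whose long-term weighted average age of job is at most $\mathrm{poly}(\kappa)\log^4 n$ times the optimum. This factor does not depend on the arrival probabilities, the weights, the capacities or the number of networks, and the policy receives no extra capacity. The proof replaces the Lagrangian relaxation by a lower bound with cut conditions at each time scale. A new bound and a new policy are both needed. Even for geometric service times with mean two, the Lagrangian bound can be too small by a factor $\Omega(n)$, and the max-weight, Whittle index and Net-gain maximization policies can be worse than optimal by a factor $\Omega(n)$. We also show that the gap of our own bound can be $\Omega(\log^2 n)$.

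## I. Introduction

Edge computing platforms increasingly send each request to a group of machines specialized for its task. Banerjee and Ulukus [1] modeled such a platform with a central server and $N$ machine networks. Each user keeps at most one job at the server, service is preemptive-resume, and both the networks and the server limit the number of jobs in service. They measured timeliness by the *age of job*, the time for which a user's current job has been in the system.

The aim of [1] was to find near-optimal policies. It proposed max-weight, Whittle index (WI) and Net-gain maximization (NGM) policies and compared them by simulation. It left open how far these policies are from the optimum, and whether any tractable policy is close to it.

The difficult case is that of many users, each with a small arrival probability, who together nearly fill some capacity. The age is then caused by random fluctuations, which a relaxation of time averages does not see. The unit buffers add feedback, because delaying a job also blocks requests. The two levels of capacity add another effect: a nearly full network that lends a slot to another network may need a long time to recover it.

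In this work, we give a guarantee that holds at every load. Our assumption is that the service times have bounded mean residual life and that none is identically one slot. The parameter $\kappa$ in (3) quantifies this assumption. Our results are as follows.

1. The mean sojourn times of every policy with finite cost satisfy explicit cut conditions at each time scale (Theorem 1).
2. Conversely, the MSP policy attains the ages suggested by any solution of these conditions up to a factor $\mathrm{poly}(\kappa)\log^4 n$, for all users at once (Theorem 2). Two convex programs then give a polynomial-time policy within this factor of the optimum (Theorem 3).
3. With $\kappa=2$, the Lagrangian bound and the max-weight, WI and NGM policies can each be off by a factor $\Omega(n)$, and our bound by a factor $\Omega(\log^2 n)$ (Theorem 4).

These are worst-case guarantees. The constants are large, and we make no claim about the performance of MSP in small systems.

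## II. Related Works

The age of job was introduced in [1], and related metrics for job offloading are surveyed in [2]. The WI and NGM policies come from Whittle's relaxation [3]. Index policies are asymptotically optimal under fluid scaling and an attractor condition [4], [5], but this gives no ratio that is uniform over instances. Constant factors are known for age of information with always-available updates [6], and for reward maximization in some restless bandits, including a machine replenishment problem [7]. Both results compare a policy with a relaxation of time averages. By Theorem 4, comparison with the Lagrangian bound cannot give a sublinear factor here.

For open queues with convex delay costs, the generalized $c\mu$ rule is optimal in the heavy-traffic limit [8]. Away from that limit, [9] gives a Whittle index heuristic and [10] an optimal index policy for a special case. Optimal scaling of the total queue length in a class of switched networks is proved in [11]. We are not aware of an earlier polylogarithmic guarantee for the model of [1] that holds at every load.

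Several of our ideas have classical origins. Our lower bound combines Kingman's comparison of variance with spare capacity [12] and the cut constraints of Laws [13]. Planning service once per review period is the discrete-review approach of [14], [15]. Correcting fluctuations one dyadic scale at a time goes back to optimal matching [16]. The examples in Theorem 4(b) and 4(c) adapt, respectively, the failure of greedy priorities in [14] and the logarithmic safety stocks of [17].

## III. System Model and Problem Formulation

We use the model of [1]. A user that belongs to several groups has one buffer in each, so we count it once per group. Thus there are $n\ge2$ users, indexed by $j$ and partitioned into groups $\mathcal M_1,\dots,\mathcal M_N$.

In each slot, user $j$ independently makes a request with probability $p_j\in(0,1]$. The server observes every request. A request becomes a job if the user's buffer is empty, and is dropped otherwise. A job of user $j\in\mathcal M_i$ needs a number of slots of service distributed as $Y_i\ge1$, independently of everything else. This number is revealed only at completion, which occurs at the end of a slot. We write $m_j=\mathbb E[Y_i]$ for $j\in\mathcal M_i$.

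Let $b_j(t)$ indicate that user $j$ has a job in slot $t$, and let $c_j(t)\le b_j(t)$ indicate that the job is served. For given positive integers $\bar M_i$ and $\bar M$, every slot must satisfy
$$\sum_{j\in\mathcal M_i}c_j(t)\le\bar M_i\quad\text{for all }i,\qquad \sum_jc_j(t)\le\bar M.\tag{1}$$
The age $\Delta_j(t)$ is $t$ minus the arrival slot of the current job, and is $0$ if there is no job. For weights $w_j>0$, the cost of a causal, possibly randomized, policy $\pi$ is
$$\Delta^{\mathrm{avg},\pi}=\limsup_{t\to\infty}\frac1t\sum_{t'\le t}\sum_jw_j\,\mathbb E_\pi[\Delta_j(t')].\tag{2}$$
We write $\Delta^*$ for the infimum of (2), and $\Delta_j^{\mathrm{avg},\pi}$ for the corresponding unweighted average of user $j$ alone.

We assume that there are an integer $L$ and a number $\kappa\ge1$ such that
$$\mathbb E[Y_i-x\mid Y_i>x]\le L,\qquad \mathbb E[Y_i]\ge1+L/\kappa,\tag{3}$$
for all $i$ and all integers $x\ge0$ with $P(Y_i>x)>0$. Any finite family of geometric or bounded service times, none identically one, satisfies (3). Both numerical examples of [1] satisfy it with $\kappa<10$.

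Let $R$ be a service time, or the remaining service time of a job. By (3), $\int_x^\infty P(R>y)\,dy\le L\,P(R>x)$ for all real $x\ge0$. Integrating against $kx^{k-1}$ gives the first of the following bounds, which implies the other two:
$$\mathbb E[R^{k+1}]\le(k+1)L\,\mathbb E[R^k],\qquad \mathbb E[R^k]\le k!\,L^{k-1}\mathbb E[R],\qquad \mathbb E[e^{R/(2L)}]\le2.\tag{4}$$

The symbol $C$ and the notation $O(\cdot)$ refer to absolute constants, and $A\lesssim B$ means $A\le C\kappa^CB$. We set $J=\lceil3\log_2n\rceil$ and $T=2^J$. The index $h$ ranges over $0,\dots,J$.

## IV. A Multiscale Lower Bound

### A. Admissible Delay Vectors

A *delay vector* is a vector $d$ with $d_j\ge m_j$ for all $j$. We associate with it
$$\lambda_j=\frac1{d_j-1+1/p_j},\qquad \rho_j=m_j\lambda_j,\qquad \phi_{j,h}=\rho_j\min\Big\{1,\ d_jp_j+\frac{d_j}{L2^h}\Big\},\tag{5}$$
and the cost $G(d)=\sum_jw_j\lambda_jd_j^2$.

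A user with mean sojourn time $d_j$ has throughput $\lambda_j$ and load $\rho_j$. The quantity $\phi_{j,h}$ measures the rate at which it can absorb a fluctuation lasting $L2^h$ slots, by dropping or storing work. Directly from (3) and (5),
$$m_jp_j-\rho_j=\rho_jp_j(d_j-1),\qquad 2\lambda_jd_j\ge\min\{1,p_jd_j\},\qquad \phi_{j,h}\ge2^{-h}\rho_j/\kappa.\tag{6}$$

For a network or a set of networks $S$, let $\rho(S)$ and $\phi_h(S)$ be the sums over its users. Define the slacks $\epsilon_i=\bar M_i-\rho(i)$ and $\epsilon_0=\bar M-\sum_j\rho_j$, and let
$$H_h=\epsilon_0+\sum_{i=1}^N\min\{\epsilon_i,\phi_h(i)\},\qquad V_h=\Big(\sum_{i=1}^N\min\{\epsilon_i^2,\,2^{-h}\rho(i)\}\Big)^{1/2}.$$
Informally, $V_h$ is the fluctuation that the networks can pass to the server, and $H_h$ is the fluctuation that the server can absorb.

**Definition 1.** A delay vector is *$\gamma$-admissible* if all its slacks are nonnegative and, for all $i$ and $h$,
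$$\epsilon_i+\phi_h(i)\ge\gamma\sqrt{2^{-h}\bar M_i},\tag{7}$$
$$H_h+2^{-h}\ge\gamma V_h.\tag{8}$$

In Theorem 1, we show that these conditions are necessary. Let $\gamma_0=1/(64\kappa^{3/2})$.

**Theorem 1.** *Assume (3). For every policy $\pi$ with finite cost, there is a $\gamma_0$-admissible $d$ such that $\Delta^{\mathrm{avg},\pi}\ge G(d)/(2\kappa)$ and $\Delta_j^{\mathrm{avg},\pi}\ge\lambda_jd_j^2/(2\kappa)$ for all $j$.*

*Proof.* **Time averages.** Choose a sequence of horizons along which, for every $j$, the time averages of $\mathbb E[b_j(t)]$ and of the probability of accepting a job converge. Call the limits $x_j$ and $\lambda_j$. The numbers of acceptances and completions differ by at most one, so $\lambda_j=p_j(1-x_j+\lambda_j)$.

If $A$ jobs occupy a buffer for $B$ slots in total, their ages sum to at least $(B^2/A-B)/2$. By Jensen's inequality, the lower limit of the average age of user $j$ along our horizons is at least $(x_j^2/\lambda_j-x_j)/2$. If $\lambda_j=0$, then $x_j=1$ and the cost is infinite. Hence we may set $d_j=x_j/\lambda_j$, and the first identity in (5) holds.

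The expected unfinished work in a buffer is at most $L$ times the probability that it is occupied. So user $j$ is served at average rate $\rho_j$. This gives $d_j\ge m_j$ and, by (1), nonnegative slacks. Since $d_j-1\ge d_j(m_j-1)/m_j\ge d_j/\kappa$, both cost bounds follow.

**One window.** Fix $h$ and put $\tau=L2^h$. Take a window of $\tau$ slots whose start is uniform up to the horizon. Write $\bar{\mathbb E}$ for the upper limit of expectations along our horizons. A nonnegative variable $W$ whose mean converges to $\mu$ satisfies $\bar{\mathbb E}|W-\mu|\le2\mu$.

Let $Z_j$ be the service that user $j$ receives in the window, minus $\tau\rho_j$. We apply the last inequality to this service, to the unused capacity of a network, and to the unused global capacity:
$$\bar{\mathbb E}|Z_j|\le2\tau\rho_j,\qquad \bar{\mathbb E}|Z(i)|\le2\tau\epsilon_i,\qquad \bar{\mathbb E}|Z(S)|\le2\tau\Big(\epsilon_0+\sum_{i\notin S}\epsilon_i\Big).\tag{9}$$

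Call $j$ *stiff* if $d_j(p_j+1/\tau)<1/2$. Attach an independent service time to each dropped request. For stiff $j$, let $X_j$ be the work requested in the window minus its mean. For the other users, let $X_j=0$.

Requested work equals served work, plus dropped work, plus the change in unfinished work. Thus, for stiff $j$, (6) gives
$$\bar{\mathbb E}|X_j-Z_j|\le2\tau\rho_jp_j(d_j-1)+2Lx_j\le2\kappa\tau\phi_{j,h}.$$
The other users have $\rho_j\le2\phi_{j,h}$, so $\bar{\mathbb E}|Z_j|\le4\tau\phi_{j,h}$. The law of $X(S)$ does not depend on the window, and therefore
$$\mathbb E|X(S)|\le\bar{\mathbb E}|Z(S)|+4\kappa\tau\phi_h(S).\tag{10}$$

**Size of the fluctuation.** The variable $X(S)$ is a sum of independent centered terms, one for each stiff user and slot. Since $p_j<1/2$, a term has variance at least $p_j\mathbb E[Y_i^2]/2\ge\rho_jL/(2\kappa)$. By (4), its fourth moment is at most $16p_j\mathbb E[Y_i^4]$, which is at most $384L^2$ times its variance.

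Let $\sigma^2$ be the variance of $X(S)$. Then $\mathbb E[X(S)^4]\le3\sigma^4+384L^2\sigma^2$, and Hölder's inequality gives
$$\mathbb E|X(S)|\ge\frac{\sigma^3}{\sqrt{\mathbb E[X(S)^4]}}\ge\frac{\sigma^2}{2\sigma+20L}\ge\frac\sigma2-5L.$$
The stiff users of $S$ have total load at most $2\kappa\sigma^2/(\tau L)$, and the others at most $2\phi_h(S)$. Hence
$$\sqrt{2^{-h}\rho(S)}\le\sqrt{2\kappa}\,\sigma/\tau+\phi_h(S)+2^{-h-1}.$$
Combining the last two displays with (10), we obtain
$$\sqrt{2^{-h}\rho(S)}\le15\sqrt\kappa\,\Big(\frac{\bar{\mathbb E}|Z(S)|}{2\tau}+\kappa\phi_h(S)+2^{-h}\Big).\tag{11}$$

**The two conditions.** If $\rho(i)<\bar M_i/2$, then (7) is immediate. Otherwise, (6) gives $2^{-h}\le2\kappa\phi_h(i)$, and (7) follows from (9) and (11) with $S=\{i\}$.

For (8), take $S=\{i:\phi_h(i)\le\epsilon_i\}$. By (9) and (11),
$$V_h\le\sqrt{2^{-h}\rho(S)}+\sum_{i\notin S}\epsilon_i\le16\kappa^{3/2}(H_h+2^{-h}).\qquad\blacksquare$$

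### B. Computing a Good Delay Vector

Condition (8) is not a convex constraint as written. In Lemma 1, we show that its right-hand side can be fixed in advance.

**Lemma 1.** *A $(\gamma_0/3)$-admissible $d$ with $G(d)\le12\kappa\Delta^*$ can be computed in polynomial time.*

*Proof.* Suppose that $d$ has nonnegative slacks and $d'\ge d$. Let $\delta_j=\rho_j-\rho_j'\ge0$. Then $\phi_{j,h}\le\phi'_{j,h}+\delta_j$, while each slack grows by the sum of $\delta_j$ over its users. So the left-hand sides of (7) and (8) do not decrease. Also, $\delta=\sum_j\delta_j$ is at most $\epsilon_0'\le H_h'$, and the triangle inequality gives
$$|V_h-V_h'|\le\delta+\sqrt{2^{-h}\delta}\le2(H_h'+2^{-h}).\tag{12}$$

We solve two programs, each to within a factor two. The first minimizes $G$ subject to nonnegative slacks. Call its solution $d^0$. The second minimizes $G$ over $d\ge d^0$, subject to (7) and (8) with $\gamma=\gamma_0/2$ and with $V_h$ replaced by the constant $V_h(d^0)$.

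In the variables $\lambda_j$, the quantity $x_j=\lambda_jd_j=1-\lambda_j(1/p_j-1)$ is affine. Thus $\phi_{j,h}$ and $H_h$ are concave and piecewise linear, and $G=\sum_jw_jx_j^2/\lambda_j$ is separable and convex. Both programs therefore minimize a separable convex function over a polyhedron with a description of polynomial size.

Let $d^\pi$ be the vector of Theorem 1, and let $d'$ be the coordinatewise maximum of $d^0$ and $d^\pi$. Two applications of (12) give $V_h(d^0)\le(1/\gamma_0+4)(H'_h+2^{-h})$. Hence $d'$ is feasible for the second program, and $G(d')\le G(d^0)+G(d^\pi)\le3G(d^\pi)$.

The computed $d$ therefore has $G(d)\le12\kappa\Delta^{\mathrm{avg},\pi}$ for every $\pi$. By (12) again, it satisfies $V_h\le(2/\gamma_0+2)(H_h+2^{-h})$, so it is $(\gamma_0/3)$-admissible. $\blacksquare$

## V. MSP Policy

Fix a $(\gamma_0/3)$-admissible $d$. The MSP policy polls user $j$ with a period proportional to $d_j$, and serves the work it finds almost immediately. When it finds more work than expected, it slows down later polls. Each time scale of the excess is assigned to the users and slacks that can absorb that scale.

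### A. Polling Periods and Pools

Let $\Gamma$ be a large integer, fixed in Lemma 4. A *frame* consists of $F=\Gamma L$ slots. Let $D_j$ be the smallest number of the form $F2^k$ that is at least $4\kappa\Gamma d_j$.

If $D_j\ge TF$, we reset $D_j=TF$, put $r_j=0$, and never poll user $j$. Otherwise, we put
$$\bar p_j=1-(1-p_j)^{D_j},\qquad r_j=m_j\bar p_j/D_j.$$
In both cases, $4F\le D_j\le8\kappa\Gamma d_j$. We call $r_j$ the *polled load* of user $j$, and define $\psi_{j,h}=r_j\min\{1,D_j/(F2^h)\}$.

We arrange the networks in *pools*, indexed by $v$.

- A network $i$ with polled load at least $1/4$ is a pool with $\bar M_v=\bar M_i$ machines.
- The other networks are grouped greedily into pools with polled load in $[1/4,1/2)$ and $\bar M_v=1$. This leaves one group with polled load below $1/4$.
- If the leftover group has polled load at least $1/64$, it is also a pool with $\bar M_v=1$. Otherwise, its users are *guests*, and we denote the group by $g$, with $\bar M_g=1$.

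For $v$ a pool or $g$, let $r_v$ and $\psi_{v,h}$ be the sums over its users. Define
$$e_v=\min\{\bar M_v-r_v,\ r_v\},\qquad e_0=\bar M-\sum_jr_j,$$
$$\mathcal E_h=\{v:\psi_{v,h}\le e_v\},\qquad \tilde H_h=e_0+\sum_v\min\{\psi_{v,h},e_v\}.$$
The sets $\mathcal E_h$ grow with $h$. We order the pools so that those in each $\mathcal E_h$ form an initial segment.

In Lemma 2, we transfer the cut conditions to the pools.

**Lemma 2.** *We have $r_j<\rho_j$ for all $j$. There is $\omega\in(0,1]$, depending only on $\kappa$ and with $1/\omega\lesssim1$, such that*
$$\max\{\psi_{v,h},e_v\}\ge\omega\sqrt{2^{-h}r_v},\qquad \tilde H_h\ge\omega\sqrt{2^{-h}r(\mathcal E_h)}.$$
*The first inequality holds for every pool $v$. The second holds whenever $\mathcal E_h$ contains a pool.*

*Proof.* For $z\in[0,1]$ and $0<k<D$, we have $z^k+z^{D-k}\le1+z^D$. Summing over $k$ gives
$$(1+z+\dots+z^{D-1})\big(D+1-(D-1)z\big)\le2D.$$
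Take $z=1-p_j$ and $D=D_j\ge6d_j$. For a polled user, this gives
$$r_j\le\frac{m_j}{1/p_j+(D_j-1)/2}\le\frac{\rho_j}{1+2\lambda_jd_j}.$$
By (6), $\delta_j=\rho_j-r_j$ is at least $\frac12\rho_j\min\{1,p_jd_j\}>0$. Since $d_j/L\le D_j/F$, it follows that
$$\phi_{j,h}\le3\delta_j+\psi_{j,h}.\tag{13}$$
For an unpolled user, (13) holds because $\delta_j=\rho_j$.

Every pool has $r_v\ge\sqrt{r_v}/8$, which proves the first inequality when $e_v=r_v$. Otherwise, $v$ is a single network $i$ and $e_v=\epsilon_i+\delta(i)$. Then (13) gives $\epsilon_i+\phi_h(i)\le3e_v+\psi_{v,h}$, and (7) applies.

For the second inequality, let $S$ be the set of networks that belong to members of $\mathcal E_h$, and put
$$K=\epsilon_0+\sum_{i\notin S}\epsilon_i+\phi_h(S).$$
Every $v\notin\mathcal E_h$ has $e_v<r_v$, so it is a single network $i$ with $e_v\ge\epsilon_i$. Hence (13) gives $K\le3\tilde H_h$.

We have $H_h\le K$. Since $\rho(S)\ge1/64$, (6) also gives $2^{-h}\le64\kappa K$. Thus $V_h\lesssim K$ by (8). Next, (7) implies
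$$\sqrt{2^{-h}\rho(i)}\lesssim\min\big\{\epsilon_i,\sqrt{2^{-h}\rho(i)}\big\}+\phi_h(i).$$
Taking Euclidean norms over $i\in S$ gives $\sqrt{2^{-h}\rho(S)}\lesssim V_h+\phi_h(S)\lesssim K$. $\blacksquare$

### B. Epochs, Polls and Tokens

The policy runs in *epochs*. Each consists of a *main phase* of $T$ frames, which may be aborted early, and a *cleanup*.

Call user $j$ *rare* if $p_j\le1/(4nL)$. A cleanup serves, one at a time, the jobs left by the main phase and all jobs of rare users that arrive in the meantime. It ends when none of these remains. The policy also starts with a cleanup. Thus a main phase inherits no partially served job, and no job of a rare user.

We now describe one main phase, numbering its slots and frames from one. At the start of frame $s$, the policy computes speeds $y_\ell(s)$ and rates $u_v(s)$ as in Subsection V-D. It then polls and assigns quotas.

A *class* $\ell$ consists of the polled users of one pool, or of $g$, that have a common period $D_\ell$. Each pool, and $g$, has at most $J$ classes. Let $r_\ell$ and $\psi_{\ell,h}$ be the sums over the class.

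The class has a circle of circumference $r_\ell D_\ell$, on which user $j$ owns an arc of length $m_j\bar p_j\le L$. A pointer starts at the beginning of an arc, and advances by $Fy_\ell(s)$ at the start of frame $s$. A user is *polled* each time the pointer reaches the end of its arc.

The $k$th poll of user $j$ creates a *token* if $j$ made a request, accepted or dropped, in the block of slots
$$\big((k-3)D_j,\ (k-2)D_j\big].\tag{14}$$
For $k\le2$, an independent coin with success probability $\bar p_j$ decides instead.

When a token is first served, it is attached to its user's job, and it finishes with that job. If the buffer is empty at that moment, the policy samples a fictitious service time and idles whenever the token is served.

We show in Lemma 3 that an attached job has never been served before. Its service time is therefore independent of the past. So, in the analysis, we may draw the *size* of each token independently when the token is created. Each poll then creates expected work equal to the length of its arc.

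### C. Quotas and Service

If the pools have fewer than $\bar M$ machines in total, the guests use a spare machine, and we set $\beta_v(s)=0$. Otherwise, we set
$$\beta_v(s)=\frac{\bar M_v-u_v(s)}{\sum_{\text{pools }v'}\big(\bar M_{v'}-u_{v'}(s)\big)},$$
and each guest token receives a random *host* pool. The probability of host $v$ is the average of $\beta_v$ over the user's arc, where each point of the arc carries the value from the frame in which the pointer last crossed it.

Let $\tilde u_v=u_v+\beta_vu_g$, with $u_g=0$ if there are no guests. In each frame, we draw $U$ uniformly from $[0,1)$ and give pool $v$ the quota
$$Q_v(s)=\Big\lfloor U+F\sum_{v'\le v}\tilde u_{v'}(s)\Big\rfloor-\Big\lfloor U+F\sum_{v'<v}\tilde u_{v'}(s)\Big\rfloor.$$
We list the quota units pool by pool and deal them cyclically to the $F$ slots of the frame.

In each slot, we first serve one guest token if possible, on the spare machine or with a unit of its host. The remaining units of each pool serve its own oldest tokens, one unit per token, with ties broken in a fixed order.

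### D. Multiscale Feedback

Let $\mathcal G_s$ be generated by the poll outcomes, token sizes, hosts and rounding variables of frames $1,\dots,s$. Let $A_v(s)$ be the total size of the tokens that pool $v$ receives in frame $s$, including those it hosts. Define
$$\xi_v(s)=\frac1F\Big(A_v(s)-Q_v(s)-\mathbb E\big[A_v(s)-Q_v(s)\mid\mathcal G_{s-1}\big]\Big).$$
We put $\xi_g=0$, and $\xi_v(s)=0$ for $s\le0$ and after an abort. We split this error into scales:
$$\bar\xi_{v,h}(s)=2^{-h}\sum_{x=0}^{2^h-1}\xi_v(s-2-x),\qquad \eta_{v,h}=\bar\xi_{v,h}-\bar\xi_{v,h+1},\qquad \eta_{*,h}=\sum_{v\in\mathcal E_h}\eta_{v,h},$$
with the convention $\bar\xi_{v,J+1}=0$. Let $\alpha_{v,h}=\min\{\psi_{v,h},e_v\}/\tilde H_h$. For $v$ a pool or $g$, and for each of its classes $\ell$, we set
$$u_v=r_v+\sum_h\Big(\mathbb 1\{v\in\mathcal E_h\}\,\eta_{v,h}-\alpha_{v,h}\,\eta_{*,h}\Big),\tag{15}$$
$$y_\ell=r_\ell-\sum_h\frac{\psi_{\ell,h}}{\psi_{v,h}}\Big(\mathbb 1\{v\notin\mathcal E_h\}\,\eta_{v,h}+\alpha_{v,h}\,\eta_{*,h}\Big).\tag{16}$$

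A pool outside $\mathcal E_h$ absorbs its error at scale $h$ by changing its own polling speeds. A pool in $\mathcal E_h$ passes the error to the server, which shares the total among all pools, the guests and the global slack. Summing (16) and subtracting (15) gives
$$\sum_{\ell\in v}y_\ell(s)-u_v(s)=-\xi_v(s-2).\tag{17}$$

At the start of frame $s$, the policy first checks that all tokens of frames up to $s-2$ have finished. If so, it knows their sizes and can evaluate (15) and (16). It then checks, for all $v$ and $\ell$, that
$$\begin{gathered}|u_v(s)-r_v|\le\frac{e_v}2,\qquad \Big|\sum_v\big(u_v(s)-r_v\big)\Big|\le\frac{e_0}2,\\ |y_\ell(s)-r_\ell|\le\frac{r_\ell}2,\qquad \Big|\sum_{s'\le s}\big(y_\ell(s')-r_\ell\big)\Big|\le\frac{r_\ell D_\ell}{2F}.\end{gathered}\tag{18}$$
If any check fails, the main phase is aborted.

## VI. Performance of the MSP Policy

In Lemma 3, we show that the checks make the policy feasible and limit the age.

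**Lemma 3.** *The MSP policy is causal and satisfies (1), and tokens are attached only to jobs that have not been served. Suppose that user $j$ makes a request in slot $t$ of a main phase that is still running in slot $t+4D_j$. Then the job in its buffer in slot $t$ has left before slot $t+4D_j$.*

*Proof.* By (18), each pool has $0\le u_v<\bar M_v$, and the sum of all $u_v$, including $u_g$, is at most $\bar M$. When hosts are used, $u_g$ is therefore at most the denominator of $\beta_v$. In all cases, $\tilde u_v\le\bar M_v$ and $\sum_v\tilde u_v\le\bar M$. When a spare machine is used, this sum is at most $\bar M-1$.

Rounding and cyclic dealing preserve these integer bounds in every slot. A pool made of several networks serves at most one of its own tokens per slot, and at most one guest token is served per slot. Hence (1) holds.

In two frames, a pointer advances by at most $3r_\ell F<r_\ell D_\ell$. So two polls of the same user are at least two frames apart. By the first check, the earlier token has finished before the later one is created. Since a main phase inherits no partially served job, attached jobs have not been served.

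The last claim is vacuous for an unpolled user. Otherwise, write $D=D_j$, and suppose that the $k$th poll of $j$ occurs in frame $s$. It occurs at a pointer distance in $((k-1)r_\ell D,\,kr_\ell D]$. The last check in (18) and $F\le D/4$ give
$$(k-2)D<(s-1)F<(k+\tfrac12)D.$$
So the block (14) lies in the past, and the policy is causal.

Now let $t$ lie in this block, so that $t+4D>(k+1)D$. If the main phase reaches slot $t+4D$, the same check shows that the $k$th poll has occurred. Since $(s+1)F<(k+1)D$, that slot lies in frame $s+2$ or later, and the token has finished. The job that was present in slot $t$ either left earlier or was attached to this token. $\blacksquare$

In Lemma 4, we show that the checks rarely fail. This is where admissibility is used.

**Lemma 4.** *Let $\Gamma=\lceil C(J/\omega)^2\rceil$ with $C$ large enough. A main phase is aborted with probability at most $1/T$. The same bound holds conditionally on a request by any one given user in any one given slot.*

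*Proof.* Say that $X$ has *scale* $\sigma$ if $\mathbb E[e^{\theta X}]\le e^{\sigma^2\theta^2}$ for all $|\theta|\le1/\sigma$. By Hölder's inequality, a sum of variables with scales $\sigma_k$ has scale $\sum_k\sigma_k$, however they depend on each other. For variables of frame $s$, scales are conditional on $\mathcal G_{s-1}$.

**One frame.** The token system depends on the requests only through the blocks already polled. Hence, given $\mathcal G_{s-1}$, the polls of frame $s$ are determined and their outcomes are independent. If a poll gives work $\zeta$ with mean $\mu$ to a set of pools, then (4) gives
$$\mathbb E[e^{\theta(\zeta-\mu)}]\le\exp\big(\mathbb E[e^{\theta\zeta}-1-\theta\zeta]\big)\le e^{2\mu L\theta^2},\qquad|\theta|\le\frac1{2L}.\tag{19}$$

The expected work created by class $\ell$ in one frame is at most $\frac32r_\ell F+L$. Since $\Gamma\ge128J$, the guests create expected work at most $F/32$, and pool $v$ receives expected work at most $4r_vF$.

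Let $S$ be a single pool or an initial segment of the pools. The rounding error in its total quota is centered and at most one in absolute value. By (19), $\sum_{v\in S}\xi_v(s)$ therefore has scale $4\sqrt{r(S)/\Gamma}$. Put $\nu=8/(\omega\sqrt\Gamma)$. By Lemma 2, for every $h$,
$$\xi_v(s)\ \text{ has scale }\ \tfrac\nu2\,2^{h/2}\max\{\psi_{v,h},e_v\},\qquad \sum_{v\in\mathcal E_h}\xi_v(s)\ \text{ has scale }\ \tfrac\nu2\,2^{h/2}\tilde H_h.\tag{20}$$

**The checks (18).** Write any one of them as $|Z|\le B/2$, where $B$ is $e_v$, $e_0$, $r_\ell$ or $r_\ell D_\ell/F$. If $B=0$, then $Z=0$, so assume $B>0$. For the second check, note that $Z=\sum_h(e_0/\tilde H_h)\,\eta_{*,h}$.

For $0\le x<T$, the coefficient of $\xi_v(s-2-x)$ has absolute value at most $2^{-h}$ in $\eta_{v,h}(s)$, and at most $1$ in $\sum_{s'\le s}\eta_{v,h}(s')$. Both coefficients vanish for $x\ge2^{h+1}$.

We use (20), with $\psi_{\ell,h}\le r_\ell$ for the third check and $\psi_{\ell,h}\le r_\ell D_\ell/(F2^h)$ for the fourth. In all four cases, the part of $Z$ coming from level $h$ and frame $s-2-x$ has scale $B\nu2^{-h/2}$. The whole contribution of that frame therefore has scale
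$$\sum_{h:\,2^{h+1}>x}B\nu2^{-h/2}\le\frac{5B\nu}{\sqrt{x+1}}.$$
Conditioning frame by frame gives
$$\mathbb E\big[e^{\pm Z/(5B\nu)}\big]\le\exp\Big(\sum_{x<T}\frac1{x+1}\Big)\le eT.$$
Thus the check fails with probability at most $2eT\,e^{-1/(10\nu)}$.

**Completion of tokens.** Consider the following three conditions.

- Every token has size at most $F/10^4$.
- Every pool has $|\xi_v(s)|\le r_v/100$ in every frame.
- The guests create work at most $F/16$ in every frame.

By (4), (19) and the scale of $\xi_v$, each individual inequality fails with probability at most $Ce^{-\sqrt\Gamma/C}$. We show that, when all of them hold, the first check never fails.

If there are guests, every pool has $r_v\ge1/4$. Each pool then has a unit in $\min\{Q_v,F\}>F/16$ slots of the frame. While a guest token waits, some guest is served in every such slot of its host, or in every slot if there is a spare machine. So all guest tokens finish in the frame in which they are created.

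By (17), the guest speeds sum to $u_g$. By the rule for choosing hosts, the conditional means of $A_v$ over the first $s$ frames therefore sum to
$$F\sum_{s'\le s}\Big(\sum_{\ell\in v}y_\ell(s')+\beta_v(s')u_g(s')\Big),$$
up to an error of at most $2JL$ from arcs that are only partly crossed. The conditional mean of $Q_v$ is $F\tilde u_v$. Using (17), the errors $\xi_v$ telescope, and
$$\Big|\sum_{s'\le s}\big(A_v(s')-Q_v(s')\big)\Big|\le F|\xi_v(s)+\xi_v(s-1)|+2JL\le\frac{r_vF}{40}.\tag{21}$$

Pool $v$ has at most $\frac32r_v+3\le200r_v$ units in a slot. If a unit is unused in some frame, the pool ends that frame with at most $200r_v$ tokens, and so with unfinished work at most $0.02\,r_vF$. In every other frame, its unfinished work changes by $A_v-Q_v$. By (21), the unfinished work at the end of any frame is at most $0.07\,r_vF$.

Suppose that a token of frame $s$ is unfinished at the end of frame $s+1$. It was served in fewer than $F/10^4$ slots of frame $s+1$. In all other slots of that frame, every unit of the pool went to a guest or to an older token. Hence
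$$Q_v(s+1)\le(0.02+0.25+0.07)\,r_vF.$$
This contradicts $Q_v(s+1)\ge r_vF/2-1$.

**Conclusion.** A union bound limits the abort probability to $CnT^2e^{-\omega\sqrt\Gamma/C}$. This is at most $1/(4T)$ for our choice of $\Gamma$.

Conditioning on one request forces at most one poll to create a token and changes nothing else. For that poll, the left-hand side of (19) is at most $\mathbb E[e^{(Y_i+L)/(2L)}]<4$. This factor enters in one frame only, and Hölder's inequality preserves it. So each bound above grows by a factor of at most four. $\blacksquare$

In Theorem 2, we obtain the converse to Theorem 1.

**Theorem 2.** *Assume (3). For every $(\gamma_0/3)$-admissible $d$, the MSP policy satisfies $\Delta_j^{\mathrm{avg},\mathrm{MSP}}\lesssim(\log^4n)\,\lambda_jd_j^2$ for every user $j$.*

*Proof.* At any moment of a cleanup, at most $n$ jobs are waiting. The rare users together make requests at rate at most $1/(4L)$. By (4) and Markov's inequality, the cleanup lasts more than $x$ further slots with conditional probability at most $2^{n+1}e^{-x/(4L)}$. Its remaining length therefore always has conditional second moment $O(n^2L^2)$.

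Fix $j$, and write $p=p_j$, $D=D_j$ and $K=D\min\{1,pD\}$. An age between $1$ and $4D$ requires a request in the preceding $4D$ slots. Such ages contribute at most $16K$ per slot in expectation. Call larger ages *late*. We show that the late ages of one epoch have expected sum $O(KTF)$. Let $\Lambda$ be the length of the epoch's cleanup, and $\Lambda'$ the length of the preceding cleanup.

*Suppose that $j$ is not rare.* Let $X$ be the number of slots from the start of the epoch to the user's next request. Then $\mathbb E[X^2]=O(n^2L^2)$. By Lemma 3, late ages occur only in the first $X+4D$ slots and in the cleanup, and no age exceeds $\Lambda'+X+4D+\Lambda$.

Their sum is therefore at most $(\Lambda'+X+4D+\Lambda)^2$. Charging the term $\Lambda'^2$ to the preceding epoch, we get an expected charge of $O(D^2+n^2L^2)$ per epoch. This is $O(KTF)$, because $D\le TF$, $pTF\ge1$, $K\ge L/(4n)$ and $TF\ge n^3L$.

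*Suppose that $j$ is rare.* It starts the epoch without a job, so Lemma 3 excludes late ages in the main phase. It brings a job into the cleanup only if it made a request in the last $4D$ slots of the main phase. By the conditional bound of Lemma 4, this has probability at most
$$\min\{1,\ 4pD+pTF\cdot T^{-1}\}\le5K/D.$$
Such a job adds at most $\Lambda(4D+\Lambda)$, whose conditional mean is $O(n^2LD)$.

In addition, an expected $O(pnL)$ jobs of user $j$ arrive during the cleanup, and each has expected cost $O(n^2L^2)$. The total is $O(n^2LK+pn^3L^3)$. This is $O(KTF)$, because $K\ge pL^2$.

Finally, given the past, each main phase lasts its full $TF$ slots with probability at least $1/2$. So the expected number of epochs begun by slot $t$ is at most $2t/(TF)+2$. It follows that the average age is $O(K)$. By (6), $K\le2(8\kappa\Gamma)^2\lambda_jd_j^2$, and $\Gamma\lesssim\log^2n$. $\blacksquare$

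In Theorem 3, we combine the two directions to obtain our main result.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all service times satisfying (3), and all arrival probabilities, weights and capacities.*

*(a) The MSP policy with the vector of Lemma 1 satisfies*
$$\Delta^{\mathrm{avg},\mathrm{MSP}}\le C\kappa^C(\log^4n)\,\Delta^*.$$
*Its setup and each of its decisions take polynomial time, given $L$, $\kappa$, the mean service times and samples from the service time distributions.*

*(b) For every policy $\pi$ with finite cost, there is one MSP policy such that*
$$\Delta_j^{\mathrm{avg},\mathrm{MSP}}\le C\kappa^C(\log^4n)\,\Delta_j^{\mathrm{avg},\pi}\qquad\text{for all users }j.$$

*Proof.* For (a), multiply the bound of Theorem 2 by $w_j$, sum over $j$, and apply Lemma 1. Each frame needs only sums over at most $T=O(n^3)$ earlier frames, and the units in a slot follow from the quotas by integer division. For (b), apply Theorem 2 to the vector of Theorem 1. $\blacksquare$

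## VII. Comparison with Existing Policies and Bounds

In this section, we take $N=3$, $\bar M_i=1$ and $\bar M=2$. All service times are geometric with success probability $1/2$, so $L=\kappa=2$. All users have the same arrival probability $p$.

We consider four policies from [1]: the Lyapunov max-weight (MWL) policy, the heuristic max-weight (MWH) policy, the WI policy, and the NGM policy without truncation of the state space. The *Lagrangian bound* is the optimal cost when (1) is required only on time average.

**Theorem 4.** *In this setting, each of the following occurs for infinitely many $n$.*

*(a) The Lagrangian bound is less than $2$, while $\Delta^*=\Omega(n)$.*

*(b) $\Delta^*=O(n)$, while each of MWL, MWH, WI and NGM has cost $\Omega(n^2)$.*

*(c) Some $\gamma_0$-admissible $d$ has $G(d)=O(n)$, while $\Delta^*=\Omega(n\log^2n)$.*

*Proof.* For a policy with finite cost, we use the vector and the horizons of Theorem 1, passing to a subsequence when needed. Suppose that a set of users with weights at least $w$ holds $x=\sum\lambda_jd_j$ jobs on average. Since $\sum_j\lambda_j\le1$, the Cauchy–Schwarz inequality and (6) give
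$$\Delta^{\mathrm{avg},\pi}\ge wx^2/4,\qquad \sum(2p-\rho_j)\le2px.\tag{22}$$
We generate completions with one independent fair coin for each network and slot.

**(a)** Give each network $n/3$ users of weight one, and let $p=1/n$. Serving every job immediately satisfies (1) on average and costs $2n/(n+1)$.

Now consider a feasible policy, and let $x$ count all jobs. Choose $h$ with $n\le2^{h+1}<2n$. By (5) and (22), $\epsilon_0\le2x/n$ and $H_h\le6x/n$. If $\epsilon_0\ge1$, then $x\ge n/2$. Otherwise, since $\epsilon_i\ge1/3$, we have $V_h^2\ge1/n$ for large $n$, and (8) gives $x=\Omega(\sqrt n)$. In both cases, (22) gives cost $\Omega(n)$.

**(b)** Let $n=5k$ and $p=0.999/(6k)$. Network 1 has $3k$ users of weight one. Networks 2 and 3 each have $k$ users of weight $k$.

Give one machine to network 1 and let the other two networks share the second, both in first-come first-served order. Each workload is dominated by that of a queue that accepts all requests. These queues have loads at most $0.999$, and their input per slot has an exponential moment bounded uniformly in $k$. So sojourn times have bounded second moments, and $\Delta^*=O(k)$.

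Each of the four policies maximizes $\sum_jc_jw_j\chi(\Delta_j)$, with $\chi$ as follows.

| Policy | $\chi(\Delta)$ |
|---|---|
| MWL | $(\Delta+1)/2$ |
| MWH | $\Delta$ |
| WI [1, Theorem 2] | $\Delta^2/4+\big(3/4+1/(2p)\big)\Delta+1/p$ |
| NGM | $\Delta+2/(1+p)$ |

To verify the last row, consider one user at zero price. Immediate service has average cost $\bar g=2wp/(1+p)$. Relative to the value just after a completion, a job of age $\Delta$ has value $2w(\Delta+1)-2\bar g$. The net gain is half of this value at age $\Delta+1$, which is $w(\Delta+2)-\bar g>0$. So immediate service is optimal. It leaves all relaxed constraints slack, so the optimal multipliers are zero.

In each row, $\chi$ is strictly increasing, and $\chi(\Delta)\le2\Delta\chi(1)$ for $1\le\Delta\le k$. Call a slot *old* if network 1 has a job of age at least $k/2$. If a slot is not old, and networks 2 and 3 both hold a job of positive age, then network 1 is not served.

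Both networks hold such a job whenever each had a request and a failed coin in the preceding slot. This has probability at least $1/196$. There are now two cases.

- Old slots have expected frequency below $0.002$. Then $\rho(1)\le0.997$, while the offered load is $0.999$. By (22), network 1 holds $\Omega(k)$ jobs on average.
- Old slots have expected frequency at least $0.002$. For an old slot $t$, put $t_0=t-\lceil k/2\rceil$. No job of network 1 that arrived after $t_0$ has been served before $t$. So each of its users with a request in $(t_0,t]$ has a job at $t_0$ or at $t$. There are at least $k/10$ users with such a request, with probability $1-o(1)$. Again network 1 holds $\Omega(k)$ jobs on average.

In both cases, (22) gives cost $\Omega(k^2)$.

**(c)** Let $n=8k$ and $p=1/n$. Network 1 has $2k$ users of weight one. Networks 2 and 3 each have $3k$ users of weight $k$. The total offered load is exactly $2$.

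Take $d_j=\sqrt n$ in network 1 and $d_j=2$ elsewhere. Then $G(d)=O(n)$, and (7) holds because $\epsilon_i\ge1/4$. By (5) and (6),
$$\epsilon_0\ge\frac1{8\sqrt n},\qquad \phi_h(1)\ge\frac14\min\{1,\sqrt n\,2^{-h-1}\}.$$
Hence $H_h\ge2^{-h/2}/4$. Since $V_h^2\le2^{1-h}$, (8) also holds.

Now consider any policy with finite cost. Let $x$ count the jobs of networks 2 and 3, and put $z=\lceil2x\rceil+1$. On average, these networks hold fewer than $z$ jobs in at least half of the slots.

Starting from such a slot, with probability at least $16^{-z}$ they receive no further request and all their coins succeed for $z$ slots. In one of these slots neither network is served, so a unit of global capacity is unused. Thus $z\epsilon_0\ge16^{-z}/2$, which gives $\epsilon_0\ge64^{-z}$.

Applying (22) to networks 2 and 3, and then to all users, shows that the cost is at least
$$\max\{kx^2/4,\ n^2\,64^{-2z}/16\}=\Omega(n\log^2n).\qquad\blacksquare$$

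## VIII. Conclusion

We studied age of job minimization under per-network and global capacity limits. For service times satisfying (3), cut conditions at logarithmically many time scales determine the achievable ages of all users up to a factor $\mathrm{poly}(\kappa)\log^4n$. The MSP policy attains this factor in polynomial time at every load. In contrast, the Lagrangian bound and the max-weight, WI and NGM policies can lose a factor linear in $n$.

For fixed $\kappa\ge2$, the worst-case gap of our bound lies between order $\log^2n$ and order $\log^4n$. A constant-factor guarantee would therefore need a stronger lower bound. It also remains open whether the dependence on $\kappa$ can be removed, which would cover heavy tails and tasks of very different lengths.

## References

[1] S. Banerjee and S. Ulukus, "Preemptive scheduling for age of job minimization in task-specific machine networks," arXiv:2602.02435.

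[2] S. Liyanaarachchi and S. Ulukus, "Timeliness: A metric whose time has come," arXiv:2612.39811.

[3] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[4] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, 1990.

[5] I. M. Verloop, "Asymptotically optimal priority policies for indexable and nonindexable restless bandits," *Ann. Appl. Probab.*, vol. 26, 2016.

[6] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, 2018.

[7] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, 2010.

[8] J. A. Van Mieghem, "Dynamic scheduling with convex delay costs: The generalized $c\mu$ rule," *Ann. Appl. Probab.*, vol. 5, 1995.

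[9] Z. Li, K. Gurushankar, M. Harchol-Balter, and A. Scheller-Wolf, "Improving upon the generalized $c\mu$ rule: A Whittle approach," arXiv:2504.10622.

[10] K. Gurushankar, Z. Li, M. Harchol-Balter, and A. Scheller-Wolf, "LookAhead: The optimal non-decreasing index policy for a time-varying holding cost problem," arXiv:2601.08960.

[11] D. Shah, N. S. Walton, and Y. Zhong, "Optimal queue-size scaling in switched networks," *Ann. Appl. Probab.*, vol. 24, 2014.

[12] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[13] C. N. Laws, "Resource pooling in queueing networks with dynamic routing," *Adv. Appl. Probab.*, vol. 24, 1992.

[14] J. M. Harrison, "Heavy traffic analysis of a system with parallel servers: Asymptotic optimality of discrete-review policies," *Ann. Appl. Probab.*, vol. 8, 1998.

[15] C. Maglaras, "Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality," *Ann. Appl. Probab.*, vol. 10, 2000.

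[16] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, 1984.

[17] S. L. Bell and R. J. Williams, "Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: Asymptotic optimality of a threshold policy," *Ann. Appl. Probab.*, vol. 11, 2001.
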